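# Value Function Approximation without Closure: Two Actions Force $2^{\Omega(d)}$ Samples in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) under realizability alone: the optimal $Q$-function is linear in $d$ known features, and nothing is assumed about the transitions. Published lower bounds need exponentially many actions to reach $2^{\Omega(d)}$, and reach $2^{\Omega(d^{1/4})}$ with polynomially many. We prove that $2^{\Omega(d)}$ samples are necessary with two actions, constant accuracy and episode length $O(d^2)$, even with a simulator. More generally, for episode length $H$, $A\le e^H$ actions and misspecification error $0\le\zeta\le1/\mathrm{poly}(d,H,A)$, the minimax sample complexity is
$$\exp\Big(\tilde\Theta\Big(\min\Big\{d,\ \sqrt{H\log A}+\frac{H\log A}{\log(1/\zeta)}\Big\}\Big)\Big),$$
where $\tilde\Theta$ hides one factor of $\log(dH)$. Under discounting the square root disappears: with two actions and exact realizability, the cost is exponential in the smaller of $d$ and the effective horizon. The main tool is a family of sparse binary vectors on which linear value functions can be shrunk geometrically by Bellman backups that reveal almost no information.

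## 1 Introduction

An RL agent acts in an unknown Markov decision process (MDP) and tries to collect nearly as much reward as an optimal policy. It is judged by its *regret*, or by the number of samples it needs to find a good policy. When the state space is large, either goal requires generalization across states, and a standard approach is to model value functions in a reproducing kernel Hilbert space (RKHS).

The least one can ask of such a model is *realizability*, meaning that it contains the optimal value function. Most guarantees also ask for *closure*, meaning that it contains the intermediate functions that an algorithm builds. This paper determines the cost of giving up closure.

### 1.1 Related work

Jin et al. (2020) and Yang et al. (2020) bound the regret when the transitions have linear or kernel structure. Chowdhury and Oliveira (2022), our starting point, obtain regret $\tilde O(H\gamma_N\sqrt N)$ over $N$ steps, where $\gamma_N$ is the information gain. They assume optimistic closure, remark that realizability does not appear to suffice when $H>1$, and ask for a milder assumption. Vakili (2024) also proposes relaxing it. Hu and Simchi-Levi (2026) study the minimax regret for Sobolev transition models.

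Without closure there are exponential lower bounds. Du et al. (2020) prove an $\Omega(2^H)$ bound when the misspecification error is of order $\sqrt{H/d}$. Under exact realizability, Weisz et al. (2021) prove a $2^{\Omega(\min\{d,H\})}$ bound using exponentially many actions. Wang et al. (2021) extend it to online learning with a constant gap.

The closest work is Weisz et al. (2022). They prove a $2^{\Omega(\min\{d^{1/4},\sqrt H\})}$ bound with $\min\{d^{1/4},\sqrt H\}$ actions. They also show that TensorPlan needs only $(dH)^{O(A)}$ queries if $V^\star$ is linear, or if $Q^\star$ is linear and transitions are deterministic. They leave open linear $Q^\star$ with stochastic transitions and a fixed number of actions, and they note that their lower bound does not cover discounting. From these constructions we borrow the idea of shrinking values in rounds until the last reward is uninformative.

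For deterministic transitions, Kane et al. (2023) prove computational lower bounds and give algorithms with running time $\exp(\tilde O(\min\{d,\sqrt H\}))$. Our upper bound follows their idea of cutting the horizon into blocks.

### 1.2 Contributions

In the few-action constructions above, values are polynomials in a hidden vector, so the feature dimension is a power of the number of hidden bits. We keep values linear in the hidden vector by making two quadratic terms cancel within each Bellman backup. This gives the following results.

- We prove a lower bound $\exp(\Omega(\min\{d,H,\sqrt{H\log A}\}))$ for every $A\ge2$ (Theorem 3). Its exponent is linear in $d$ even for two actions. A variant for deterministic transitions, with linear $Q^\star$ or linear $V^\star$, improves the exponent $d^{1/4}$ of Weisz et al. (2022) to $d$ using $O(d)$ actions.
- For discounted MDPs with effective horizon $\bar H$, we prove the stronger bound $\exp(\Omega(\min\{d,\bar H\log A\}))$. A similar bound holds for episodic MDPs under any inverse-polynomial misspecification (Theorem 4).
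- We give an online kernel algorithm that needs only realizability (Theorem 5). It shows that the episodic exponent is tight up to a logarithm, jointly in $d,H,A$ and $\zeta$ (Corollary 6).

## 2 Preliminaries

**Notations.** Logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants that may change between statements. For $S\subseteq[D]$, $\mathbf 1_S$ is its indicator vector and $\theta(S):=\sum_{i\in S}\theta_i$. We identify binary vectors with their supports.

**Regret and sample complexity in episodic MDPs.** An MDP has $A\ge2$ actions, episode length $H$ and random rewards in $[-1,1]$. States encode the step $h$, and we write $z_h=(s_h,a_h)$. A policy may use internal randomness and the earlier states and actions of its episode. With $\mathrm{gap}(s,a):=V^\star(s)-Q^\star(s,a)\ge0$, telescoping the Bellman equation gives
$$V^\star(s_1)-V^\pi(s_1)=\mathbb E^\pi\sum\nolimits_{h\le H}\mathrm{gap}(z_h).\tag{1}$$
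The regret over $T$ episodes, or $N=TH$ steps, is $\mathcal R(N):=\sum_{t\le T}[V^\star(s_1^t)-V^{\pi^t}(s_1^t)]$.

A *sample* is one reward and next state. An online learner collects samples along episodes, while a learner with a *simulator* may request them at any state-action pair. A learner is *accurate* on a class of MDPs with fixed initial states if its output policy has expected suboptimality at most $\epsilon_0$ on every member. Here $\epsilon_0$ is an absolute constant fixed in Appendix A.3.

**Value function approximation without closure.** Let $\mathcal H_\phi$ be the RKHS of a known state-action feature map with $\|\phi(z)\|\le1$. Let $\gamma_T:=\sup\frac12\log\det(I+\mathrm K)$, the supremum being over Gram matrices $\mathrm K$ of $T$ points.

**Assumption 1 (Realizability with error $\zeta$).** *Some $f$ in the unit ball of $\mathcal H_\phi$ satisfies $\|f-Q^\star\|_\infty\le\zeta$.*

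We write $\mathcal M(d,H,A,\zeta)$ for the class of MDPs with features in $\mathbb R^d$ that satisfy Assumption 1. For these, $\gamma_T\le\frac d2\log(1+T)$.

## 3 Contraction of linear value functions

Suppose a state has optimal value $\langle v,\theta\rangle$, where $\theta$ is hidden. Paying this amount as a reward would reveal information about $\theta$. Instead, we exchange it for known payments and a value $\langle v',\theta\rangle$ with smaller $v'$. Each exchange is exact for all but an exponentially small fraction of hypotheses.

### 3.1 The hypothesis set

**Theorem 1 (A spread family with linear relations).** *There is an absolute constant $K$ such that the following holds for every sufficiently large integer $q$ and every multiple $D$ of $q^3$. There is a nonempty $\Theta\subseteq\{0,1\}^D$, with uniform distribution $\mu$, such that:*

*(a) every $\theta\in\Theta$ has between $D/(2q)$ and $D/q$ ones;*

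*(b) $\mu(\theta\supseteq J)\le(K/q)^{|J|}$ for every $J\subseteq[D]$;*

*(c) whenever $|S|\le D/q^3$, there are $u_S\in[0,1/4]^D$ and $\kappa_S\in[-D,D]$ with $\theta(S)=\langle u_S,\theta\rangle+\kappa_S$ for all $\theta\in\Theta$.*

By (b), a fixed large set of coordinates rarely contains many ones. By (c), the sum over a small set can be rewritten with smaller coefficients.

**Proof sketch of Theorem 1.** We take sparse vectors that share their image under the adjacency matrix of an expander. Property (c) is dual to the null space property of such matrices (Berinde et al., 2008). We then condition on a maximal over-represented set of coordinates, as in the sunflower literature (Alweiss et al., 2021). This gives (b) and preserves the linear relations. The complete proof is in Appendix A.1.

### 3.2 Contraction by binary choices

Put $\rho:=K/q$ and $\alpha:=q^{-1/4}$. Fix an absolute constant $q$ large enough for Theorem 1 and for
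$$2e\rho\le\alpha^2,\qquad20\alpha\log(2q^3)\le1,\qquad4K(q^{-3}+\alpha+\rho)\le1.\tag{2}$$
Let $D$ be a multiple of $2q^3$ such that $\nu_0:=D/q^3$ satisfies $\alpha^2\nu_0\ge2$. Actions are strings $a\in\{0,1\}^b$, where $1\le b\le\nu_0/2$. The two-action case is $b=1$.

A *position* $\sigma=(v,S,\lambda)$ consists of a vector, a set of coordinates and a scale. A *round* starts from a position with $v\in[0,\lambda]^D$ and $S=\{i:v_i>\lambda/2\}$. In each *move*, a random *menu* $\omega$ is drawn and the agent then picks an action. This determines a payment $y$ and a new position $\sigma'=(v',S',\lambda')$. None of these rules depends on $\theta$.

**Drop move (when $\nu:=|S|>\nu_0$).** Put
$$m:=\lceil\alpha^2\nu\rceil,\qquad w:=\frac{2(1-\alpha)bm}{\alpha\nu(\nu-1)}.$$
Draw distinct $i_1,j_1,\dots,i_b,j_b$ uniformly from $S$. Independently, draw one of two menu types.

- *Pair menu*, with probability $1-\alpha$. The dropped set $J$ contains $i_l$ if $a_l=0$ and $j_l$ if $a_l=1$. Put $\xi=U=0$.
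- *Option menu*, with probability $\alpha$. The menu also contains a uniform $U\in[m]$. Put $J=\{i_1,\dots,i_b\}$ and $\xi=a_1w$.

In both cases,
$$v'=v+\frac\lambda2\Big[\Big(\frac{\alpha b}\nu+\xi\Big)\mathbf 1_S-\mathbf 1_J\Big],\qquad y=-\frac\lambda2\xi U,\qquad S'=S\setminus J,\qquad\lambda'=\lambda.$$

**Flattening move (when $|S|\le\nu_0$).** Whatever the action,
$$v'=v+\frac\lambda2(u_S-\mathbf 1_S),\qquad y=\frac\lambda2\kappa_S,\qquad\lambda'=\frac34\lambda,$$
and a new round starts with $S'=\{i:v'_i>\lambda'/2\}$.

**Theorem 2 (Contraction).** *A round has at most $L:=2D/b$ moves. During the round $v\in[0,5\lambda/4]^D$ and $|y|\le\lambda D/2$, and at its end $v\in[0,3\lambda/4]^D$. At each of its positions and for every $\theta\in\Theta$,*
$$\mathbb E_\omega\max_a\big[y+\langle v',\theta\rangle\big]=\langle v,\theta\rangle-e_\theta(\sigma),\tag{3}$$
*where $0\le e_\theta(\sigma)\le\lambda D/2$ and $\mu(e_\theta(\sigma)\neq0)\le\eta:=2^{-\alpha^2\nu_0}$.*

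**Proof sketch of Theorem 2.** Let $x=\theta(S)$. An agent who knows $\theta$ loses on a pair only if both coordinates equal one, which has probability proportional to $x(x-1)$. The option is worth a multiple of $\mathbb E(x-U)_+$, also proportional to $x(x-1)$ when $x\le m$. The weight $w$ makes the two terms cancel. Since $m$ is a small fraction of $\nu$, options add little to $v$. Theorem 1(b) makes $x>m$ exponentially rare. The complete proof is in Appendix A.2.

## 4 RL under realizability

### 4.1 The hard MDPs and their regret

Start from $\sigma_1=(\lambda_1\mathbf 1,[D],\lambda_1)$ with $\lambda_1=1/(4D)$, and fix any pair menu $\omega_1$. The states at step $h$ are the reachable triples $(h,\sigma_h,\omega_h)$. An action determines $y_h$ and $\sigma_{h+1}$, and then a menu for $\sigma_{h+1}$ is drawn.

For $\theta\in\Theta$ and $\epsilon\in(0,1/2]$, the MDP $M_{\theta,\epsilon}$ has independent $\pm1$ rewards with mean $\epsilon r_\theta(z_h)$, where
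$$r_\theta(z_h)=\begin{cases}y_h+e_\theta(\sigma_{h+1}),&h<H,\\ y_H+\langle v_{H+1},\theta\rangle,&h=H.\end{cases}$$
Backward induction with (3) gives
$$Q^\star(z_h)=\epsilon\big(y_h+\langle v_{h+1},\theta\rangle\big)\tag{4}$$
at every state-action pair and for every $\theta$. Thus $Q^\star$ is exactly linear in $\phi(z_h)=(y_h,\sqrt D\,v_{h+1})\in\mathbb R^{D+1}$, with parameter $\epsilon(1,\theta/\sqrt D)$. Both vectors have norm at most one.

**Theorem 3 (Lower bound under exact realizability).** *Let $\Lambda:=\min\{d,H,\sqrt{H\log A}\}\ge C$. There is a family of finite MDPs in $\mathcal M(d,H,A,0)$, with common transitions, features and initial state, such that:*

*(i) for every $T$, every online algorithm has $\mathbb E\,\mathcal R(N)\ge\frac cH\min\{N,e^{c\Lambda}\sqrt N\}$ on some member;*

*(ii) every accurate learner needs at least $e^{c\Lambda}$ samples, even with a simulator.*

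*With $\Lambda:=\min\{d,A,\sqrt H\}\ge C$ instead, both conclusions hold for deterministic transitions. In that case they also hold when $V^\star$, rather than $Q^\star$, is linear.*

**Remark 1.** Take $A=2$, $d=C\log T$ and $H=d^2$. Then $H$ and $\gamma_N$ are $O(\log^2T)$, yet the regret is $\Omega(T)$. Realizability therefore admits no regret bound $\mathrm{poly}(H,\gamma_N)N^{p}$ with $p<1$.

**Remark 2.** The bound also applies to the squared exponential kernel. One extra coordinate places the features on the unit sphere. There $e^{-\|z-z'\|^2/2}=e^{-1}e^{\langle z,z'\rangle}$, so unit linear functions have RKHS norm at most $\sqrt e$.

**Proof sketch of Theorem 3.** An agent who does not know $\theta$ needlessly drops many of its ones in the first round, and so loses a constant multiple of $\epsilon$. A sample before step $H$ is informative for only an $\eta$ fraction of hypotheses. At step $H$ the signal is at most $(3/4)^{\lfloor H/L\rfloor}$. Balancing these two quantities gives $\Lambda$. The complete proof is in Appendix A.3.

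### 4.2 Misspecification and discounting

The square root in Theorem 3 comes from hiding the last reward. Under misspecification that reward can be omitted, and under discounting it never has to be paid.

**Theorem 4.** *In each setting below, if $\Lambda\ge C$, every accurate learner needs at least $e^{c\Lambda}$ samples, even with a simulator.*

*(i) The class $\mathcal M(d,H,A,\zeta)$ with $0<\zeta\le c$ and $H\ge C\log(1/\zeta)$, where*
$$\Lambda:=\min\{d,\ H\log A/\log(1/\zeta)\}.$$

*(ii) MDPs with $A$ actions, discount factor $1-1/\bar H$ with $\bar H\ge C$, and features in $\mathbb R^d$ satisfying Assumption 1 with $\zeta=0$, where*
$$\Lambda:=\min\{d,\ \bar H\log A\}.$$

For example, two actions and $\zeta=d^{-100}$ force $2^{\Omega(\min\{d,H/\log d\})}$ samples. The proof is in Appendix A.4.

**Remark 3.** Part (ii) shows that brute force is nearly optimal under discounting. One can evaluate the greedy policies of a parameter net of size $\bar H^{O(d)}$ one at a time. Alternatively, one can evaluate them together by importance sampling from $d\,A^{O(\bar H\log\bar H)}$ random trajectories, as in Kearns et al. (1999). The better of the two matches (ii), up to a factor $\log\bar H$ in the exponent and the prefactor $d$.

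### 4.3 A nearly matching regret bound

Let $\mathcal F$ be a finite subset of the unit ball of $\mathcal H_\phi$. Our algorithm, specified in Appendix B.1, eliminates members of $\mathcal F$ by comparing their $k$-step Bellman residuals in pairs. It plays only actions that are greedy for some survivor. It mixes uniform play among those actions with policies chosen to reach uncertain features $k$ steps later.

**Theorem 5 (Regret without closure).** *Suppose some $\bar f\in\mathcal F$ has $\|\bar f-Q^\star\|_\infty\le\zeta$. Put $\Gamma:=800H(1+\gamma_T)$ and $\iota:=\log(3HT|\mathcal F|^2)$. For every $k\in[H]$ and arbitrary initial states, the algorithm satisfies*
$$\mathbb E\,\mathcal R(N)\le CH^3\sqrt A\;\Gamma^{1+H/(2k)}\Big(\sqrt{A^k\iota T}+\zeta T\Big).$$

When $\zeta\le T^{-1/2}$, optimizing $k$ gives regret $\mathrm{poly}(H,A,\gamma_T)\,e^{\sqrt{H\log A\log\Gamma}}\sqrt{\iota T}$.

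**Conversion to sample complexity.** Let $n^\star$ be the least sample budget of an accurate learner on $\mathcal M(d,H,A,\zeta)$, either online or with a simulator.

**Corollary 6.** *Let $2\le A\le e^H$ and $0\le\zeta\le(dHA)^{-C}$. Put*
$$\Lambda_\zeta:=\min\Big\{d,\ \sqrt{H\log A}+\frac{H\log A}{\log(1/\zeta)}\Big\},$$
*where the fraction is zero if $\zeta=0$. If $\Lambda_\zeta\ge C$, then in both access models*
$$c\Lambda_\zeta\le\log n^\star\le C\Lambda_\zeta\log(dH).$$

**Proof sketch of Theorem 5.** Importance sampling tests all $k$-step continuations at a variance cost of order $A^k$. Surviving the tests bounds the squared error at step $h$ by $\Gamma$ times that at step $h+k$. The error is thus amplified only $\lceil H/k\rceil$ times, and (1) converts the resulting confidence bounds into regret. The complete proofs are in Appendix B.

## 5 Conclusion

Realizability alone forces a sample complexity exponential in the feature dimension, even with two actions, known transitions and a simulator. For episodic MDPs we determined the exponent up to one logarithmic factor. For discounted MDPs we showed that brute force is nearly optimal.

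The logarithmic gap remains open. Our constants are not optimized, so the lower bounds are asymptotic statements. The algorithm enumerates $\mathcal F$ and is not computationally efficient.

## Appendix A Proofs of the lower bounds

### A.1 Proof of Theorem 1

Put $k=D/q$ and $\nu_0=D/q^3$. Draw 36 independent uniformly random maps $g_l:[D]\to[k]$. Join each $i\in[D]$ to the 36 rows $(l,g_l(i))$, and let $G\in\{0,1\}^{36k\times D}$ be the adjacency matrix. Let $\mathcal N(S)$ be the set of rows adjacent to $S$, and put $\mathrm{col}(S):=36|S|-|\mathcal N(S)|$.

**Expansion.** Expose the edges of a set of size $\nu$ one at a time. Each hits an earlier row with conditional probability at most $\nu/k$. For $1\le\nu\le2\nu_0$, the probability that some set of size $\nu$ has $\mathrm{col}(S)\ge2\nu$ is therefore at most
$$\binom D\nu\binom{36\nu}{2\nu}\Big(\frac\nu k\Big)^{2\nu}\le\Big(\frac{324e^3q^2\nu}{D}\Big)^\nu\le\Big(\frac{648e^3}q\Big)^\nu.$$
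For large $q$ these bounds sum to less than one. Fix $G$ with $\mathrm{col}(S)\le2|S|$ whenever $|S|\le2\nu_0$.

**Null space property.** We repeat the argument of Berinde et al. (2008). Let $Gp=0$. Order the coordinates by decreasing $|p_i|$ and cut them into blocks $S_0,S_1,\dots$ of size $\nu_0$. Give each edge at coordinate $i$ the weight $|p_i|$. Call an edge *late* if an earlier coordinate is adjacent to the same row. Let $\ell_j$ be the total weight of late edges from $S_j$ to $\mathcal N(S_0)$.

For $i\le\nu_0$, the first $i$ coordinates have at most $2i$ late edges. Summation by parts gives $\ell_0\le2\|p_{S_0}\|_1$.

For $j\ge1$, at most $\mathrm{col}(S_0\cup S_j)\le4\nu_0$ edges go from $S_j$ to $\mathcal N(S_0)$. Each has weight at most $\|p_{S_{j-1}}\|_1/\nu_0$. Hence $\sum_{j\ge1}\ell_j\le4\|p\|_1$.

Since $Gp=0$, the first edge of a row weighs at most as much as its late edges together. Summing over $\mathcal N(S_0)$ gives $36\|p_{S_0}\|_1-\ell_0\le\ell_0+4\|p\|_1$. It follows that
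$$|p(S)|\le\|p_{S_0}\|_1\le\|p\|_1/8\qquad\text{whenever }|S|\le\nu_0.$$
By the Hahn–Banach theorem, there is $u\in[-1/8,1/8]^D$ with $p(S)=\langle u,p\rangle$ on $\ker G$. The columns of $G$ have equal sums, so $\langle\mathbf 1,p\rangle=0$ on $\ker G$. Thus $u_S:=u+\mathbf 1/8$ has the same property.

Consequently, $\theta(S)-\langle u_S,\theta\rangle$ is constant on any set of binary vectors with a common image under $G$. The constant lies in $[-D,D]$, so every such set satisfies (c).

**Choice of $\Theta$.** There are $\binom Dk\ge q^k$ binary vectors with $k$ ones. The image of each under $G$ consists of 36 histograms, each taking at most $\binom{2k-1}{k}\le4^k$ values. So some set $\Theta_0$ of at least $(4^{-36}q)^k$ such vectors has a common image.

Put $K=(4^{36}e)^2$ and $\rho=K/q$. Let $I$ be maximal under inclusion subject to
$$|\{\theta\in\Theta_0:\theta\supseteq I\}|\ge\rho^{|I|}|\Theta_0|.$$
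Such a set exists because the empty set qualifies. Define $\Theta:=\{\theta\setminus I:\theta\in\Theta_0,\ \theta\supseteq I\}$. Its members have a common image, so (c) holds.

If $J$ meets $I$, no member of $\Theta$ contains it. If $J$ is nonempty and disjoint from $I$, maximality shows that fewer than $\rho^{|I|+|J|}|\Theta_0|\le\rho^{|J|}|\Theta|$ members contain it. This proves (b).

Finally, $\binom Dj\le q^jk^j/j!\le q^je^k$, so
$$\rho^{|I|}(4^{-36}q)^k\le|\Theta|\le\binom D{k-|I|}\le q^{k-|I|}e^k.$$
This rearranges to $K^{|I|}\le K^{k/2}$. Hence $|I|\le k/2$, proving (a). ∎

### A.2 Proof of Theorem 2

**Size of $v$.** A drop move removes $b$ elements of $S$, so a round has at most $D/b+1\le L$ moves.

Since $\alpha^2\nu\ge2$ and $\alpha^2\le1/2$, we have $m\le2\alpha^2(\nu-1)$. Therefore $w\le4\alpha b/\nu$ and $\xi U\le4\alpha b\le D$. Together with $|\kappa_S|\le D$, this bounds $y$.

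Each coordinate initially in $S$ loses $\lambda/2$ exactly once, and no other coordinate loses anything. These losses alone would leave every coordinate in $[0,\lambda/2]$. All other changes are nonnegative. Summing over the drop moves of the round,
$$\sum\frac b\nu\le\int_{\nu_0-b}^D\frac{dt}t\le\log(2q^3).$$
By (2), the total gain of a coordinate is at most $\frac\lambda2\big(5\alpha\log(2q^3)+\frac14\big)\le\frac\lambda4$. This proves both bounds on $v$.

**Identity (3).** For a flattening move, Theorem 1(c) gives (3) with $e_\theta=0$. For a drop move, put $x=\theta(S)$. Then
$$y+\langle v'-v,\theta\rangle=\frac\lambda2\Big[\frac{\alpha bx}\nu-\theta(J)+\xi(x-U)\Big].$$
On a pair menu, the maximum over $a$ of the last two terms is $-\sum_l\theta_{i_l}\theta_{j_l}$. Its mean is $-b\,x(x-1)/(\nu(\nu-1))$.

On an option menu, the maximum is $-\theta(J)+w(x-U)_+$. Its mean is $-bx/\nu+\frac wm\sum_{j=1}^m(x-j)_+$.

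Averaging over the menu type cancels the terms linear in $x$. By the definition of $w$, we obtain (3) with
$$e_\theta(\sigma)=\frac\lambda2\cdot\frac{(1-\alpha)b}{\nu(\nu-1)}\Big[x(x-1)-2\sum_{j=1}^m(x-j)_+\Big].$$
The bracket lies in $[0,\nu(\nu-1)]$ and vanishes when $x\le m$. By Theorem 1(b) and (2),
$$\mu(x\ge m)\le\binom\nu m\rho^m\le(e\rho/\alpha^2)^m\le2^{-m}\le\eta.\qquad∎$$

### A.3 Proof of Theorem 3

Put $\Delta:=1/(32q)$ and $\epsilon_0:=\Delta/16$. By Theorem 2,
$$|y_h|\le\tfrac18,\qquad0\le e_\theta\le\tfrac18,\qquad0\le\langle v_{H+1},\theta\rangle\le\tfrac18(3/4)^{\lfloor H/L\rfloor}.\tag{5}$$
We will choose $L\le H$, so that the first round is completed. For a trajectory, define
$$\ell_\theta:=\frac{\lambda_1}2\sum\theta_{\rm dropped}(1-\theta_{\rm kept})\in[0,1/8],$$
where the sum runs over all pairs in the pair menus of the first round. By (4), $\epsilon\ell_\theta$ is exactly the sum of the gaps at those steps. By (1), its expectation is a lower bound on suboptimality.

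**Lemma 1 (Loss without information).** *Suppose $|r_\theta|\le1/2$ and $\mathbb E_\mu(r_\theta(z)-y(z))^2\le\bar\eta$ for all $z$. Let a learner take $n$ samples, where $\epsilon\sqrt{n\bar\eta}\le\Delta$. Consider one of its online episodes, or a trajectory of its output policy. Averaged over $\theta\sim\mu$, the expectation of $\ell_\theta$ is at least $\Delta/2$.*

*Proof.* Let $\mathbb P_\theta$ be the joint law of the samples and the state-action trajectory. Let $\mathbb P_0$ be the same law when the mean rewards are $\epsilon y(z)$. It does not depend on $\theta$.

Every coordinate is dropped from a pair in the first round, with two exceptions. At most $\nu_0$ coordinates remain at the flattening move, and on average at most $\alpha D$ are dropped in option menus. There are at most $D$ pairs. Theorem 1(a,b) and (2) give
$$\mathbb E_\mu\mathbb E_0\,\ell_\theta\ge\frac1{8D}\Big[\frac D{2q}-\rho(\nu_0+\alpha D)-\rho^2D\Big]\ge\Delta.$$

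For $\pm1$ variables with means $t,t'\in[-1/4,1/4]$, the KL divergence is at most $(t-t')^2/(1-t'^2)\le2(t-t')^2$. The transitions are common to all the models, so the chain rule gives $\mathbb E_\mu\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le2n\epsilon^2\bar\eta$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\Delta$. Replacing $\mathbb P_0$ by $\mathbb P_\theta$ therefore costs at most $\Delta/8$. ∎

**Parameters.** For large $\Lambda$, choose a multiple $D$ of $2q^3$ in $[\Lambda/64,\Lambda/32]$. Put $b=\min\{\lfloor\log_2A\rfloor,\nu_0/2\}$. Unused actions copy an existing action, and unused features are zero. Then
$$\frac HL\ge\min\Big\{\frac{8H\log A}\Lambda,\ \frac H{4q^3}\Big\}.\tag{6}$$
For the present $\Lambda$, the right side is at least $\Lambda/(4q^3)\ge1$. By (5) and Theorem 2, Lemma 1 applies with
$$\bar\eta=\max\{\eta,(3/4)^{\lfloor H/L\rfloor}\}\le e^{-c\Lambda}.$$

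For (i), take $n=N$ and $\epsilon=\min\{1/2,\Delta/\sqrt{N\bar\eta}\}$. The average regret is at least $T\epsilon\Delta/2$, which is the claimed bound.

For (ii), take $\epsilon=1/2$. With $n\le\Delta^2/\bar\eta$ samples, the average suboptimality is at least $\Delta/4>\epsilon_0$.

**Deterministic transitions.** Choose $D$ as above for $\Lambda=\min\{d,A,\sqrt H\}$. Replace the drop move as follows. The agent picks one of the first $\nu_0\le A$ elements $i$ of $S$, and we set $v'=v-\frac\lambda2\mathbf 1_{\{i\}}$, $S'=S\setminus\{i\}$ and $y=0$.

Let $\Pi_\theta$ be the product of the $\nu_0$ offered coordinates of $\theta$. Then (3) holds with $e_\theta=\lambda\Pi_\theta/2$, which is nonzero with probability at most $\rho^{\nu_0}\le\eta$. The rest of Theorem 2 holds with $L=2D$, so $H/L\ge\Lambda$.

In $\ell_\theta$, use the summands $\theta_{\rm dropped}-\Pi_\theta$. Since $\mathbb E_\mu\Pi_\theta\le\rho^2$, Lemma 1 and both conclusions follow as before.

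To make $V^\star$ linear instead, let $r_\theta(z_h)=y_h+e_\theta(\sigma_h)$, with $\langle v_{H+1},\theta\rangle$ added at step $H$. Then (3) gives $V^\star(s_h)=\epsilon\langle v_h,\theta\rangle$. The gaps are unchanged, and by (5) the same $\bar\eta$ is valid. ∎

### A.4 Proof of Theorem 4

In both parts, take $\epsilon=1/2$ and choose $D,b$ from the stated $\Lambda$ as in Appendix A.3.

**(i)** By (6) and the assumption on $H$, we have $H/L\ge8\log(1/\zeta)$. So (5) gives $\langle v_{H+1},\theta\rangle\in[0,\zeta]$. Delete this term from the last reward. The value of every policy falls by an amount in $[0,\zeta]$. Hence Assumption 1 holds, and suboptimalities change by at most $\zeta$.

Lemma 1 now applies with $\bar\eta=\eta\le e^{-c\Lambda}$. With $n\le\Delta^2/\eta$ samples, the average suboptimality is at least $\Delta/4-\zeta>\epsilon_0$.

**(ii)** Let $\chi=1-1/\bar H$. Run the moves forever. After each move, divide $v'$ and $\lambda'$ by $\chi$ before drawing the next menu. Put $r_\theta=y+e_\theta(\sigma')$ and $\phi=(y,\sqrt D\,v')$, where $\sigma'$ is the position before this division.

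By (6) with $\bar H$ in place of $H$, we have $L\le\bar H/8$. Hence $\chi^{-L}\le e^{1/4}\le4/3$. The moves are homogeneous in $(v,\lambda)$, so every round starts at scale at most $\lambda_1$, and the scale never exceeds $4\lambda_1/3$. In particular $\|\phi\|\le1$ and $|r_\theta|\le1/2$.

Let $f:=y+\langle v',\theta\rangle$. Homogeneity and (3) give
$$r_\theta+\chi\,\mathbb E\max_{a'}f(s',a')=y+e_\theta(\sigma')+\big[\langle v',\theta\rangle-e_\theta(\sigma')\big]=f.$$
The discounted Bellman equation has a unique bounded solution, so $Q^\star=\epsilon f$.

The gap at step $h$ is $\chi^{-(h-1)}$ times its episodic counterpart. This cancels the weight $\chi^{h-1}$ in the discounted form of (1), so the suboptimality is again at least $\epsilon\,\mathbb E\ell_\theta$. Lemma 1 with $\bar\eta=\eta$ finishes the proof. ∎

## Appendix B Proofs of the upper bounds

The algorithm uses pairwise comparisons in the spirit of Xie and Jiang (2021), and exponential weights as in Auer et al. (2002).

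### B.1 The algorithm

Pad each episode with $k$ dummy steps having zero rewards and zero features. Let $\pi_f$ be greedy for $f$, with a fixed rule for ties. Put
$$\bar W:=6kA^k,\qquad\beta:=32k^2\zeta^2T+128k^2\bar W\iota,$$
$$M_h^t:=I+\sum\nolimits_{\tau<t}\phi(z_h^\tau)\otimes\phi(z_h^\tau),\qquad B_h^t:=\min\big\{1,\ \beta\|\phi(z_h^t)\|^2_{(M_h^t)^{-1}}\big\}.$$
Start with $\mathcal F_1=\mathcal F$. If $\mathcal F_t$ is empty, act arbitrarily. Otherwise episode $t$ has three stages.

**1. Act.** Put $\mathcal A_t(s):=\{\pi_f(s):f\in\mathcal F_t\}$. For $h\le H$, define a distribution on $\mathcal F_t$ by
$$p_h^t(f)\propto\exp\Big(\bar W^{-1}\sum\nolimits_{\tau<t}W_h^\tau(f)B_{h+k}^\tau\Big).$$
For $h>H$, let $p_h^t$ be uniform. Begin with the rule that plays uniformly from $\mathcal A_t(s)$. Before each action $a_{h+1}$ with $h\ge1$, independently with probability $1/k$, redraw the rule. The new rule is the uniform one with probability $1/2$, and otherwise is $\pi_g$ with $g\sim p_h^t$.

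**2. Weight.** Let $\Omega_h$ be the event that the rule is redrawn at step $h+1$ and is not redrawn again through step $h+k$. Then $\mathbb P(\Omega_h)\ge1/(ek)$. Let $I_h(f)$ indicate that $a_j=\pi_f(s_j)$ for all $h<j\le h+k$. For $f\in\mathcal F_t$ and $h\le H$, put
$$W_h^t(f):=\frac{\mathbb 1[\Omega_h]}{\mathbb P(\Omega_h)}\cdot\frac{2I_h(f)}{\prod_{j=h+1}^{h+k}|\mathcal A_t(s_j)|^{-1}+\sum_gp_h^t(g)I_h(g)}.$$

**3. Eliminate.** Define the residual $\mathcal E_h^\tau(f):=f(z_h^\tau)-\sum_{j=h}^{h+k-1}r_j^\tau-f(z_{h+k}^\tau)$. For each $h\le H$ and each ordered pair $f,g\in\mathcal F_t$, put $x_\tau:=(f-g)_+(z_h^\tau)$. Remove $f$ if the first sum below exceeds $\beta$, and remove $g$ if the second does:
$$\sum_{\tau\le t}W_h^\tau(f)\,x_\tau\Big(\mathcal E_h^\tau(f)-\frac{x_\tau}4\Big),\qquad\sum_{\tau\le t}W_h^\tau(f)\,x_\tau\Big(-\mathcal E_h^\tau(g)-\frac{x_\tau}4\Big).\tag{7}$$
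The remaining functions form $\mathcal F_{t+1}$.

### B.2 Proof of Theorem 5

Given $\Omega_h$ and the history through $z_h^t$, the second factor of $W_h^t(f)$ is the likelihood ratio of $\pi_f$ against the mixture that is played. Weighting by $W_h^t(f)$ therefore turns conditional expectations over the next $k$ steps into expectations under $\pi_f$. Moreover,
$$0\le W_h^t(f)\le\bar W,\qquad\sum\nolimits_gp_h^t(g)W_h^t(g)\le6k.\tag{8}$$
We also use the elliptical potential bound (Abbasi-Yadkori et al., 2011). It follows from $u\le2\log(1+u)$ on $[0,1]$ by telescoping determinants:
$$\sum\nolimits_{t\le T}\|\phi(z_h^t)\|^2_{(M_h^t)^{-1}}\le4\gamma_T.\tag{9}$$

**Lemma 2 (Validity of the tests).** *With probability at least $1-1/T$, the function $\bar f$ is never removed, and for all $h,t$ and $f,g\in\mathcal F_t$,*
$$\sum\nolimits_{\tau\le t}x_\tau^2\le2\sum\nolimits_{\tau\le t}W_h^\tau(f)x_\tau^2+\beta.\tag{10}$$

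*Proof.* Fix $h,f,g$, and set all summands to zero once $f$ or $g$ has been removed. Expectations are conditional on the history through $z_h^\tau$.

Under any policy, the mean of $\mathcal E_h(Q^\star)$ is the expected sum of the next $k$ gaps. It is nonnegative, and it is at most $2k\zeta$ under $\pi_{\bar f}$. Also $|\mathcal E_h(\bar f)-\mathcal E_h(Q^\star)|\le2\zeta$ and $|\mathcal E_h(\bar f)|\le3k$. So a summand $X$ of a test that could remove $\bar f$ satisfies
$$\mathbb EX\le4k\zeta x-\frac{x^2}4\le32k^2\zeta^2-\frac{x^2}8,\qquad\mathbb EX^2\le16k^2\bar Wx^2,\qquad|X|\le8k\bar W.$$
Take $\lambda=1/(128k^2\bar W)$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathbb Ee^{\lambda X}\le e^{32\lambda k^2\zeta^2}$. By Ville's inequality, the sum ever exceeds $\beta$ with probability at most $e^{-\iota}$.

Next take $\lambda=1/(4\bar W)$. The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$, together with $x\le2$, gives $\mathbb Ee^{\lambda(x^2/2-Wx^2)}\le1$. Since $8\bar W\iota\le\beta$, (10) ever fails with probability at most $e^{-\iota}$. A union bound over at most $3H|\mathcal F|^2$ events completes the proof. ∎

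**Lemma 3 (Error propagation).** *On the event of Lemma 2, for all $h,t$ and $f,g\in\mathcal F_t$,*
$$\|f-g\|^2_{M_h^t}\le\bar E:=4\beta\Gamma^{\lceil H/k\rceil}.$$

*Proof.* Let $E_h$ be the larger of $4\beta$ and the maximum of $\|f-g\|^2_{M_h^t}$ over $t$ and $f,g\in\mathcal F_t$. For $h>H$ we have $E_h=4\beta$.

Fix $h\le H$ and $f,g\in\mathcal F_{t+1}$. Write $W_\tau=W_h^\tau(f)$ and $x'_\tau=(f-g)(z^\tau_{h+k})$. Adding the two tests (7) gives $\sum W_\tau(x_\tau^2/2-x_\tau x'_\tau)\le2\beta$. Using $xx'\le x^2/4+x'^2$ and then (10), we get
$$\sum x_\tau^2\le17\beta+8\sum W_\tau x_\tau'^2.\tag{11}$$
Since $f,g\in\mathcal F_\tau$ and $E_{h+k}\ge4\beta$, the Cauchy–Schwarz inequality gives $x_\tau'^2\le(E_{h+k}/\beta)B^\tau_{h+k}$.

By (8) and $e^u\le1+2u$ on $[0,1]$, the normalizer of $p_h^\tau$ grows in episode $\tau$ by a factor of at most $\exp(12kB^\tau_{h+k}/\bar W)$. Removals only decrease it. Comparing it with the weight of $f$ and using (9),
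$$\sum W_\tau B^\tau_{h+k}\le\bar W\log|\mathcal F|+12k\sum B^\tau_{h+k}\le\beta(1+48k\gamma_T).$$
Substitute these bounds in (11). Add the same inequality with $f$ and $g$ exchanged, and use $\|f-g\|^2\le4$. This gives
$$\|f-g\|^2_{M_h^{t+1}}\le4+34\beta+16(1+48k\gamma_T)E_{h+k}\le\Gamma E_{h+k}.$$
Hence $E_h\le\Gamma E_{h+k}$, and the lemma follows by iteration. ∎

Call episode $t$ *good* if $\bar f\in\mathcal F_t$ and the bound of Lemma 3 holds at time $t$. This is determined before the episode starts. By Lemma 2, the other episodes contribute at most $2H$ to the expected regret.

In a good episode, any action played at $s$ is $a=\pi_f(s)$ for some $f\in\mathcal F_t$. With $\bar a=\pi_{\bar f}(s)$,
$$\begin{aligned}\mathrm{gap}(s,a)&\le2\zeta+(\bar f-f)(s,\bar a)+(f-\bar f)(s,a)\\&\le2\zeta+2\sqrt{\bar E}\max_{a'\in\mathcal A_t(s)}\|\phi(s,a')\|_{(M_h^t)^{-1}}.\end{aligned}$$
Each action in $\mathcal A_t(s)$ is played with conditional probability at least $1/(2kA)$. The expected square of this maximum is therefore at most $2kA$ times the expected squared norm at the played action. By (1), (9) and Cauchy–Schwarz,
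$$\mathbb E\,\mathcal R(N)\le2H+2\zeta HT+2H\sqrt{8kA\gamma_T\bar E\,T}.$$
Substituting $\bar E$ and $\beta$, and using $8k\gamma_T\le\Gamma$, proves the theorem. ∎

### B.3 Proof of Corollary 6

**Lower bound.** Since $A\le e^H$, Theorem 3 gives the exponent $\min\{d,\sqrt{H\log A}\}$. If $H<C\log(1/\zeta)$, then $H\log A/\log(1/\zeta)\le C\log A\le C\sqrt{H\log A}$, so this exponent suffices. Otherwise Theorem 4(i) also applies, and the larger of the two exponents is at least $\Lambda_\zeta/2$.

**Upper bound when $\Lambda_\zeta=d$.** Take an $\epsilon_0/(8H)$-net of the unit ball, of size $H^{O(d)}$. By (1), one of its greedy policies has suboptimality at most $2H\zeta+\epsilon_0/4\le\epsilon_0/2$. Run each policy for $\mathrm{poly}(d,H)$ episodes and return the empirical best. By Hoeffding's inequality this learner is accurate.

**Upper bound when $\Lambda_\zeta<d$.** Take $T=\lceil\exp(C'\Lambda_\zeta\log(dH))\rceil$, and let $\mathcal F$ be a $1/T$-net of size at most $(3T)^d$. Then $\Gamma$ and $\iota$ are at most $C'(dH)^{O(1)}$. Apply Theorem 5 with error $\zeta+1/T$ and
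$$k=\min\Big\{H,\ \Big\lceil\sqrt{\frac H{\log A}}+\frac{H\log\Gamma}{\log(1/\zeta)}\Big\rceil\Big\}.$$
This choice gives $k\log A=O(\Lambda_\zeta\log\Gamma)$ and $\Gamma^{H/(2k)}\le\sqrt\Gamma\min\{\zeta^{-1/2},\Gamma^{\Lambda_\zeta/2}\}$. The policy of a uniformly chosen episode therefore has expected suboptimality at most
$$e^{O(\Lambda_\zeta\log\Gamma)}\sqrt{\iota/T}+O\big(H^3\Gamma^{3/2}\sqrt{A\zeta}\big).$$
The first term is at most $\epsilon_0/2$ when $C'$ is large. The second is at most $\epsilon_0/2$ when $\zeta\le(dHA)^{-C}$ with $C$ large.

Both learners are online, and the lower bounds allow a simulator, so the result holds in both access models. ∎
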